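# Baseline Range and Rare Failure in Softmax Gradient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward baseline has no effect on the expected update of a softmax gradient bandit. When learning rates and baselines are bounded by constants, no adaptive choice of them improves the worst-case regret exponent $1-1/K$ from a biased start. This paper asks whether the range of the baseline is itself a resource. Fix $K\ge3$, a learning-rate ceiling and a nonuniform initialization, and allow baselines in $[-B,B]$. Up to logarithmic factors, and uniformly in $B\ge1$, the minimax regret is

$$\sqrt T+(T/B)^{1-1/K}.$$

The unmodified score update therefore reaches the square-root exponent exactly when $B$ reaches $T^{(K-2)/(2K-2)}$, although the available mean updates do not depend on $B$. The upper bound uses large baselines to pass the lead from arm to arm almost deterministically. The lower bound uses a potential that tolerates polynomially large logit jumps. A second characterization explains the trade-off. For $B\le\sqrt T$ and every exponent strictly between $1/2$ and $1-1/K$, the minimax probability of regret above that exponent is $1/B$, up to logarithmic factors.

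## 1 Introduction

Subtracting a baseline does not change where a policy-gradient step goes on average. Baselines are normally chosen to reduce variance, so a value far outside the reward range appears to be a pure loss.

Anonymous (2026) established a limit on this kind of tuning. With $K\ge3$ arms and a biased start, every history-dependent choice of bounded learning rates and baselines has worst-case regret of order at least $T^{1-1/K}$, up to logarithms. That work traces the limit to a harmful conditional drift, which neither control can reverse. It recovers the square-root exponent by reweighting the coordinates of the score.

The baseline ceiling is a constant in that comparison. What happens if it may grow with the horizon? The drift explanation suggests that nothing improves, because the harmful drift is the same for every ceiling and only the noise increases. The results below show that the ceiling determines the exponent.

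**Exact trade-off.** With baselines in $[-B,B]$, the minimax regret is $\sqrt T+(T/B)^{1-1/K}$ up to logarithmic factors (Theorem 1).

**Baseline recovery.** An explicit rule attains this rate with the original sampler, score and feedback, and with bounded nonnegative learning rates (Theorem 3). The square-root exponent requires $B\approx T^{1/4}$ for three arms, and $B=\sqrt T$ suffices for every fixed $K$ (Corollary 4).

**Rare failure.** Near-square-root regret is achievable outside an event of probability about $1/B$. Every rule has an instance on which regret is nearly $T^{1-1/K}$ with probability at least about $1/B$ (Theorem 5).

### Related work and the missing resource comparison

**From a fixed ceiling to a growing one.** The closest result is Theorem 1 of Anonymous (2026). For fixed $B$, its logarithmic factors are sharper than those here. Its lower-bound constant decays exponentially in $B$, so the bound becomes uninformative when $B$ is of order $\log T$. The hard instances below, and the idea of multiplying a logit contrast by a second factor, are adapted from that paper. The mechanism by which inferior arms favor the wrong rival goes back to Lattimore (2026a). Mei et al. (2024), Baudry et al. (2025), Lattimore (2026b) and Jia & Ouyang (2026) analyze specified step sizes. The last two also bound $e^{-\theta_i}$ from above. Here a two-sided estimate turns that coordinate into a position in a queue.

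**Baselines beyond variance reduction.** Chung et al. (2021) observe that large baselines discourage repetition of the sampled action. They prove that a higher-variance baseline can restore convergence of natural policy gradient; see also Mei et al. (2022). Garg et al. (2022) escape saturated policies by changing the estimator. These works do not give a minimax rate as a function of the baseline range. The statistical component of the rule below is standard successive elimination (Even-Dar et al., 2006; Auer & Ortner, 2010). The new component makes the score update execute it.

## 2 Preliminaries and problem formulation

**Rewards and regret.** Each of $K\ge3$ arms has an independent IID reward stream in $[0,1]$, with mean $\mu_i$. The best arm $\star$ is unique, and $\Delta_i=\mu_\star-\mu_i$. In round $t$ the learner draws $I_t\sim p_t=\mathrm{softmax}(\theta_t)$ and receives that arm's next reward $Y_t$. Put

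$$\widehat R_T=\sum_{t\le T}\Delta_{I_t},\qquad r_t=\sum_i\Delta_ip_{i,t},\qquad R_T=\mathbb E\widehat R_T=\mathbb E\sum_{t\le T}r_t .$$

**The controller class.** From $\theta_1=\vartheta$, the logits follow

$$\theta_{t+1}=\theta_t+v_t(e_{I_t}-p_t),\qquad v_t=\eta_t(Y_t-b_t),\qquad 0\le\eta_t\le u,\quad |b_t|\le B. \tag{1}$$

A rule chooses $(\eta_t,b_t)$ from the history before the action. It may randomize and may know $T$, but it does not know the instance. This is the class of Anonymous (2026), except that $B\ge1$ may now depend on $T$. Write $\mathcal M(T,B)$ for the infimum over rules of the supremum of $R_T$ over instances.

Let $\mathbb E_t$ condition on the pre-action history. For every baseline,

$$\mathbb E_t[\theta_{i,t+1}-\theta_{i,t}]=\eta_tp_{i,t}\sum_jp_{j,t}(\mu_i-\mu_j)=\eta_tp_{i,t}(r_t-\Delta_i). \tag{2}$$

**Positions.** The update conserves the sum of the logits, so assume without loss of generality that this sum is zero. Call $x_i=e^{-\theta_i}$ the *position* of arm $i$, and let $Z=\sum_ie^{\theta_i}$. Then

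$$\prod_ix_i=1,\qquad p_ix_i=1/Z,\qquad Z\ge K. \tag{3}$$

The *leader* is the most probable arm. Its position is the smallest and is at most one.

**Conventions.** Throughout, $L=1+\log T$ and $T\ge T_0$. The onset $T_0$ and the positive constants $c,C$ depend only on $K,u,\vartheta$. Unnumbered constants may change between lines. Dependence on $\vartheta$ enters only through bounds on $\max_i\vartheta_i-\min_i\vartheta_i$. All results therefore hold uniformly on the biased neighborhood of Anonymous (2026).

**Table 1:** Guarantees from a biased start, with logarithms omitted.

| Result | Update | Baseline ceiling | Conclusion |
|---|---|---|---|
| Anonymous (2026) | Original score | Constant | Minimax regret $T^{1-1/K}$ |
| Anonymous (2026) | Reweighted score | Constant | Regret $\sqrt T$ |
| Theorem 1 | Original score | Any $B\ge1$ | Minimax regret $\sqrt T+(T/B)^{1-1/K}$ |
| Theorem 5 | Original score | $1\le B\le\sqrt T$ | Minimax failure probability $1/B$ |

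## 3 Why a large baseline can only make the obstruction rare

**A fair bet with long odds.** Suppose the leader has probability $1-q$, with $q$ small, and $v_t\approx-\kappa$. Usually the leader is sampled and its logit falls by $\kappa q$. With probability $q$ another arm is sampled, and the leader's logit rises by about $\kappa$. The two outcomes cancel in mean. Repeating the bet lowers the leader's logit by one unit at a total risk of about $1/\kappa$. Losing it leaves the other arms exponentially unlikely. The first theorem shows that this exchange rate governs the whole class.

**Theorem 1 (Minimax regret for every baseline range).** *Fix $K\ge3$, $u>0$ and a nonconstant $\vartheta$. For all $T\ge T_0$ and all $B\ge1$,*

$$cL^{-3K}\le\frac{\mathcal M(T,B)}{\sqrt T+(T/B)^{1-1/K}}\le CL^{9K+22}.$$

*The upper bound also holds for constant $\vartheta$.*

The lower bound depends only on the size of the multiplier $v_t$. It therefore covers large learning rates as well. Label the arms so that $\vartheta_1$ is the smallest initial logit and $\vartheta_2$ is the largest. Let $\mathcal E_\delta$ be the Bernoulli instance with means $(\frac12+\delta,\frac12,\frac14,\dots,\frac14)$.

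**Proposition 2 (Lock-out or delay).** *Let $\vartheta$ be nonconstant and $1\le a\le T$. Consider any predictable controls with $\eta_t\ge0$ and $\eta_t|y-b_t|\le a$ for all $y\in[0,1]$. There are constants $c_1,c_2>0$ such that, on $\mathcal E_\delta$ with $0<\delta\le c_1/L$,*

$$R_T\ge cL^{-3K}\min\{\delta T/a,\ \delta^{-(K-1)}\}. \tag{4}$$

*At $\delta=c_2T^{-1/K}L^{-3}$,*

$$\mathbb P(\widehat R_T\ge\delta T/8)\ge\frac{c}{aL^{2K+1}}. \tag{5}$$

**Proof idea: a product that survives large jumps.** Use the potential

$$(\theta_2-\theta_1-h)_+^{2K}\,\log(1+e^{-K\theta_1}),$$

where $h$ is half the initial contrast.

*Step 1. Compensate across actions.* Pulling arm 1 or 2 moves both factors in the same direction. Pulling another arm moves them in opposite directions. Gains from the first kind of outcome pay for losses from the second, at every jump size.

*Step 2. Cap the value of lock-out.* Once the best arm trails by a large multiple of $L$, it is unlikely to be sampled again. Assigning these states a value of order $aL^{2K+1}$ preserves the compensation. The linear dependence on $a$ gives the sharp probability $1/a$.

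*Step 3. Bound the remaining decrease.* The gap can lower the potential only where the inferior arms have probability $O(L\delta p_1)$. Conservation of the logit sum limits the decrease there to about $\delta^K$ per round. A rule must either spend about $\delta^{-K}$ rounds favoring the wrong arm, in expectation, or accept lock-out with probability about $1/a$.

## 4 Recovering the square-root exponent by baseline steering

A *push of size $\kappa$* is a round with $(\eta_t,b_t)=(\kappa/B,B)$. Its multiplier is $v=-\kappa(1-Y/B)$. If the leader $\ell$ is sampled, the new positions are

$$x_\ell^+=x_\ell e^{|v|(1-p_\ell)},\qquad x_j^+=x_je^{-\sigma/x_j}\quad(j\ne\ell),\qquad \sigma=|v|/Z. \tag{6}$$

Otherwise the push is a *miss*.

When $\sigma\ll x_j$, equation (6) gives $x_j^+\approx x_j-\sigma$. All non-leaders then advance by nearly the same distance, as in a queue. When the front arm is close to zero, one larger push makes it the leader and returns the old leader to a chosen place in the queue. The policy crosses the interior of the simplex in a single step, so no large update is ever sampled there.

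A miss leaves the current leader in place, so poor arms must never lead. A warm-up with small steps first sends them to the back. It uses the observable quantities

$$A_t=1+\sum_{s<t}\frac{\eta_s}{Z_s},\qquad \Lambda_t=C_1(1+\varepsilon A_t),\qquad \Pi_t=\prod_j(x_{j,t}+\Lambda_t),$$

where $\varepsilon$ is a design parameter and $C_1=2^{17}\max_jx_{j,1}$.

**Algorithm 1: Baseline-steered elimination.**

*Input:* $T,\vartheta,B$, a resolution $\varepsilon$ and an amplitude $a$. Set $q=L^2/a$, $\kappa_0=aL^{-10}$ and $\Pi_0=\varepsilon\sqrt T\,L^{9K+20}$.

1. **Warm-up.** Use $(\eta_t,b_t)=(\varepsilon/L,-1)$ until the first round $t_w$ at whose start the following hold:
   - (W1) $A_t\ge1/\varepsilon$.
   - (W2) $\Pi_t\ge\Pi_0$.
   - (W3) $|x_i-x_j|\ge L^{-6}\Lambda_t$ whenever $i\ne j$ and $\min\{x_i,x_j\}\le L^2\Lambda_t$.

   Fix $\Lambda=\Lambda_{t_w}$. Declare the arms with $x_j\le\Lambda$ *active*.
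2. **Epoch $k=1,2,\dots$.** Repeat the following until every active arm has been served in this epoch.
   - If the leader is active and unserved, *serve* it: use $\eta_t=0$ until it has been pulled $2^k$ more times.
   - Otherwise perform one rotation.

   Then average the first $2^k$ rewards of each active arm. Deactivate arms whose average is more than $2\sqrt{2L/2^k}$ below the largest.
3. **Rotation (subroutine).** Let $\ell$ and $f$ be the two most probable arms, in that order.
   - *Slide:* while $p_f<q$, push with size $\kappa_0$.
   - *Swap:* take the least $\bar x\in[\Lambda,2\Lambda]$ at distance at least $\Lambda/(2K)$ from every position. Push once with size $\log(\bar x/x_\ell)/(1-p_\ell)$.
4. **Freeze.** After a miss, or instead of a push whose size is outside $[0,a]$, use $\eta_t=0$ forever.

The point $\bar x$ exists because $K$ open intervals of length $\Lambda/K$ cannot cover $[\Lambda,2\Lambda]$.

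**Theorem 3 (Baseline recovery).** *Fix any finite $\vartheta$. Suppose $\varepsilon\le L^{-10}$ and $L^{20}\le a\le\min\{uB,\varepsilon\sqrt T\}$. Then Algorithm 1 obeys (1). On every instance there is an event $\mathcal B$ with $\mathbb P(\mathcal B)\le L^{20}/a$ such that, with probability at least $1-4T^{-2}$,*

$$\widehat R_T\le CL^{9K+22}\big(\sqrt T+\varepsilon^{-(K-1)}\big)+CL^2\varepsilon T\,\mathbf 1_{\mathcal B}. \tag{7}$$

**Corollary 4 (Critical range).** *For nonconstant $\vartheta$ and fixed $\beta\ge0$,*

$$\lim_{T\to\infty}\frac{\log\mathcal M(T,T^\beta)}{\log T}=\max\Big\{\frac12,\ (1-\beta)\Big(1-\frac1K\Big)\Big\}.$$

*The limit equals $1/2$ if and only if $\beta\ge(K-2)/(2K-2)$.*

**Proof idea: sort first, then take risks among good arms.**

*Step 1. Sort by gap.* During the warm-up, $x_j+\Lambda_t$ is comparable to $\Delta_jA_t+\Lambda_t$. Arms near the front end with gaps of order at most $\varepsilon$, up to logarithms. This costs about $\varepsilon^{-(K-1)}+\sqrt T$.

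*Step 2. Rotate the queue.* Sampling noise separates the positions, and rotations preserve the separation. Only polylogarithmically many rotations occur, so distant arms never reach the front.

*Step 3. Balance sorting against failure.* A miss has probability about $1/a$ and costs about $\varepsilon T$. Equating $\varepsilon T/a$ with $\varepsilon^{-(K-1)}$ gives $\varepsilon=(a/T)^{1/K}$. These are also the two terms in (4).

## 5 The probability of large regret

The expected regret combines the size of a failure with its probability. The next result separates them.

**Theorem 5 (Minimax failure probability).** *Let $\vartheta$ be nonconstant and $1\le B\le\sqrt T$. For every threshold $\lambda$ with*

$$CL^{9K+22}\sqrt T\le\lambda\le cL^{-3}T^{1-1/K},$$

*one has*

$$\frac{c}{L^{2K+1}B}\le\inf_{\text{rules}}\ \sup_{\text{instances}}\mathbb P(\widehat R_T>\lambda)\le\frac{2L^{30}}B .$$

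Raising the threshold from near $\sqrt T$ to near $T^{1-1/K}$ thus improves the best failure probability only by logarithmic factors. At $B=L^{31}$, one rule has near-square-root regret with probability tending to one, uniformly over instances. The minimax expected regret at that ceiling still has exponent $1-1/K$.

## 6 Discussion and conclusion

Classes with identical conditional mean updates realize every minimax exponent between $1/2$ and $1-1/K$. The baseline range selects the exponent by setting the odds at which a rule can move against the drift.

**Scope and next questions.** *Theory.* The logarithmic powers are not optimized, and the lower bounds exclude the uniform start. Algorithm 1 knows $T$ and adapts its bounded learning rate as well as its baseline. Its large baselines are all positive. Whether large negative baselines alone can help is not settled here. *Finite scales.* The rule assumes exact arithmetic and has a very large onset. It establishes what the class can achieve and is not proposed for practical use. No experiments are reported.

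## AI use statement

This paper and its proofs were produced by an AI system and have not been independently reviewed.

---

# Supplementary material

**Reading guide.** Appendix A proves Proposition 2, and Appendix B independently proves Theorem 3. Appendix C combines them. In one-step calculations, time indices are dropped and $dF=F^+-F$ denotes the increment of $F$.

## A The lower bound for large multipliers

### A.1 Locked states and the potential

Work on $\mathcal E_\delta$, with $c_1\le1/16$. Put

$$X=\theta_2-\theta_1,\qquad U=-\theta_1,\qquad g=p_2-p_1,\qquad z=\sum_{j\ge3}p_j,$$

$$h=(\vartheta_2-\vartheta_1)/2,\qquad D=K\log(100KaT).$$

Then $\max\{4,\log T\}\le D\le CL$. A state is *locked* if $\max_j\theta_j-\theta_1\ge D$. It is *live* if it is not locked and $X>h$. The initial state is live. At a live state $g>0$ and $X,U<D$, the last because $\max_j\theta_j\ge0$.

**Lemma A.1 (Lock-out persists).** *From a locked state, arm 1 is never pulled again by round $T$ with conditional probability at least $1/2$.*

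*Proof.* Sort the logits. Some consecutive gap between $\theta_1$ and the maximum is at least $D/K$. Fix the set $G$ of arms above that gap, and let $m$ denote their current mean logit. Initially $\theta_j-m\le-D/K$ for every $j\notin G$, including arm 1.

While all these differences are at most $1-D/K$, each $j\notin G$ has $p_j\le\pi:=e/(100KaT)$. A pull in $G$ then moves each such logit by at most $a\pi$. By conservation it moves $m$ by at most $(K-1)a\pi$. Each difference changes by at most $Ka\pi<1/T$.

The bound $p_j\le\pi$ therefore lasts until the horizon or the first pull outside $G$. Such a pull has total probability at most $TK\pi<1/2$. ∎

Define the nonnegative, nondecreasing, convex functions

$$\varphi(X)=(X-h)_+^{2K},\qquad \psi(U)=\log(1+e^{KU}).$$

They satisfy $\psi'\le K\min\{1,\psi\}$ and $\psi\le e^{KU}$. At live states, $\varphi\le CL^{2K}$, $\varphi'\le CL^{2K-1}$ and $\psi\le CL$. Choose $H=CaL^{2K+1}$ so that every live state satisfies

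$$\varphi\psi+2a\varphi'\psi+a\varphi\psi'\le H,\qquad 2K(D+1)a\varphi'\psi'\le H. \tag{8}$$

Let $W=3H$ at locked states, and let $W=\varphi(X)\psi(U)$ elsewhere.

### A.2 Compensation across actions

Fix a live state. Action $i$ with multiplier $v\in[-a,a]$ gives

$$(dX,dU)=\begin{cases}-v\,(1+g,\ 1-p_1),&i=1,\\ v\,(1-g,\ p_1),&i=2,\\ v\,(-g,\ p_1),&i\ge3.\end{cases}$$

Define the remainder $\rho_i(v)=dW-\varphi'\psi\,dX-\varphi\psi'\,dU$. With $v_\pm=\max\{\pm v,0\}$, put

$$\begin{aligned}
G_1(v)&=\min\{H,\ \varphi'\psi'(1+g)(1-p_1)v_-^2\},\\
G_2(v)&=\min\{H,\ \varphi'\psi'(1-g)p_1v_+^2\},\\
Q(v)&=\tfrac12\varphi'\psi\min\{v^2/D,|v|\}.
\end{aligned}$$

**Lemma A.2 (Finite-jump remainders).** *For every $|v|\le a$,*

$$\rho_1\ge G_1+Q,\qquad \rho_2\ge G_2,\qquad \sum_{j\ge3}p_j\rho_j\ge-\tfrac12p_1G_1-p_2G_2 .$$

*Proof.* By (8), $Q\le H$, and any outcome that locks the state has $\rho_i\ge2H$. It remains to treat outcomes that do not lock.

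*Arms 1 and 2.* Expand

$$\rho_i=\psi\,(d\varphi-\varphi'dX)+\varphi\,(d\psi-\psi'dU)+d\varphi\,d\psi .$$

The first two terms are nonnegative by convexity. The third is nonnegative because $dX$ and $dU$ have the same sign. When both are positive, it is at least $\varphi'\psi'\,dX\,dU$. This supplies $G_1$ and $G_2$.

To obtain $Q$, use

$$(1+w)_+^{2K}-1-2Kw\ge K\min\{w^2,|w|\}.$$

For $w\ge-1$ this is Bernoulli's inequality applied to $(1+w)^2$, and for $w<-1$ it is immediate. Take $w=dX/(X-h)$. Since $X-h\le D$ and $|dX|\ge|v|$ on arm 1, the first term of $\rho_1$ is at least $Q$.

*Other arms.* Here $dX$ and $dU$ have opposite signs. Each new factor is at least the positive part of its tangent approximation, and one of the two tangent approximations is nonnegative. Hence

$$\varphi^+\psi^+\ge(\varphi+\varphi'dX)(\psi+\psi'dU),\qquad\text{so}\qquad \rho_j\ge-\varphi'\psi'gp_1v^2 .$$

Let $z'$ be the total probability of the arms $j\ge3$ whose outcome does not lock. It suffices to bound $N=z'\varphi'\psi'gp_1v^2$ when $z'>0$.

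Suppose $v<0$. Then $z'g\le\frac12(1+g)(1-p_1)$. The absence of locking gives $|v|g<D$, so also $N\le p_1\varphi'\psi'aD\le p_1H/2$. Together these yield $N\le p_1G_1/2$.

Suppose $v>0$. Since $1-g=z+2p_1$, we have $z'g\le p_2(1-g)$. A non-locking arm $j$ satisfies

$$\log(p_j/p_1)+v(1-p_j+p_1)<D.$$

Thus $p_jvp_1\le p_j\{D+\log(1/p_j)\}\le D+1$. Summing over these arms gives $N\le p_2\varphi'\psi'aK(D+1)\le p_2H$. Together these yield $N\le p_2G_2$. ∎

### A.3 The drift inequality

**Lemma A.3.** *If $c_1$ is small enough, then $\mathbb E_t\,dW\ge-CL^{3K}\delta^K$ at every live state.*

*Proof.* Let $\mathbb E^{(i)}$ average over $v=\eta(Y-b)$ with $Y$ drawn from arm $i$. All arms $j\ge3$ have the same law.

Because $\eta\ge0$, $G_2$ is nondecreasing in $Y$. Hence $\mathbb E^{(3)}G_2\le\mathbb E^{(2)}G_2$. The likelihood ratio of arm 3 to arm 1 is at most $(3/4)/(7/16)<2$, so $\mathbb E^{(3)}G_1\le2\mathbb E^{(1)}G_1$. By Lemma A.2, the mean remainder is therefore at least $p_1\mathbb E^{(1)}Q$.

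One of the two reward values gives $|v|\ge\eta/2$, and it has probability at least $7/16$ on arm 1. Consequently

$$p_1\mathbb E^{(1)}Q\ge\tfrac1{20}p_1\varphi'\psi\min\{\eta^2/D,\eta\}.$$

For the linear terms, (2) gives

$$\mathbb E_t\,dX=\eta\{gz/4-\delta p_1(1+g)\},\qquad \mathbb E_t\,dU=-\eta p_1\{z/4+\delta(1-p_1)\}.$$

Now use $\varphi\psi'\le K\varphi\psi\le(X/2)\varphi'\psi$, together with $p_1X\le p_1(e^X-1)=g$ and $2+X/2\le D$. The result is

$$\mathbb E_t\,dW\ge\varphi'\psi\Big[\frac{\eta gz}8-\eta D\delta p_1+\frac{p_1}{20}\min\{\eta^2/D,\eta\}\Big]. \tag{9}$$

If $gz\ge8D\delta p_1$, the right side is nonnegative.

Otherwise $g\ge(e^h-1)p_1$ gives $z\le CL\delta\le1/2$ for small $c_1$. Then $p_2\ge1/4$ and $g\ge(1-e^{-h})/4$, so $z/p_1\le CL\delta$. Because the logits sum to zero,

$$p_1\psi\le p_1e^{-K\theta_1}=p_2\prod_{j\ge3}\frac{p_j}{p_1}\le(CL\delta)^{K-2}.$$

For $D\delta\le1/20$, minimizing over $\eta\ge0$ shows that the last two terms in the bracket of (9) sum to at least $-5D^3\delta^2p_1$. The bound $\varphi'\le CL^{2K-1}$ completes the proof. ∎

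### A.4 Proof of Proposition 2

Let $\tau$ be the first round whose starting state is not live, and let $n=\lceil T/2\rceil$. Define

$$E=\{\tau\le n\text{ and the state at }\tau\text{ is locked}\},\qquad E'=\{\tau>n\}.$$

The potential starts at a value of at least $h^{2K}\log2$ and never exceeds $3H$. It vanishes at states that are neither live nor locked. Summing Lemma A.3 up to $\tau\wedge n$ gives

$$h^{2K}\log2\le3H\,\mathbb P(E\cup E')+CL^{3K}\delta^K\,\mathbb E[(\tau\wedge n)-1]. \tag{10}$$

Live states have $p_1<1/2$, so $r_t\ge\delta/2$ there. With Lemma A.1, this shows that $R_T$ is at least each of

$$\tfrac\delta2\,\mathbb E[(\tau\wedge n)-1],\qquad \tfrac{\delta T}4\,\mathbb P(E'),\qquad \tfrac{\delta T}4\,\mathbb P(E).$$

Substitution in (10) gives $c\le L^{3K}R_T\{a/(\delta T)+\delta^{K-1}\}$, which proves (4).

Now let $\delta=c_2T^{-1/K}L^{-3}$. For small $c_2$, the last term of (10) is at most half the left side. Hence $\mathbb P(E\cup E')\ge c/H$.

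On $E$, Lemma A.1 gives $\widehat R_T\ge\delta T/2$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality,

$$\sum_{t\le n}(\mathbf 1\{I_t=1\}-p_{1,t})\le n/4$$

except with probability $e^{-T/64}$. On $E'$ this inequality forces $\widehat R_T\ge\delta T/8$. The probability in (5) is therefore at least $c/H-e^{-T/64}$. Since $a\le T$, the subtracted term is negligible. ∎

## B Baseline recovery: complete proof

In Appendices B.1 and B.2, $\eta=\varepsilon/L$ and $b=-1$, so $v\in[\eta,2\eta]$. Only $T^{-1/2}\le\varepsilon\le L^{-10}$ is used there, and the hypotheses of Theorem 3 imply this range. Note that $dA=\eta/Z\le\eta$ and $A_{T+1}\le T$.

### B.1 Small steps sort the arms

Put $y_j(A)=\Delta_jA+C_1(1+\varepsilon A)$ and $y_{j,t}=y_j(A_t)=\Delta_jA_t+\Lambda_t$.

**Lemma B.1 (Sorting).** *Run the warm-up controls for all $T$ rounds. With probability at least $1-T^{-2}$,*

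$$|x_{j,t}-\Delta_jA_t|\le y_{j,t}/4\qquad\text{for all }j\text{ and all }t\le T+1. \tag{11}$$

*Proof.* Write $\xi=\mathbf 1\{I=j\}-p_j$, so that $x_j^+=x_je^{-v\xi}$. For $|s|\le1$ we have $0\le e^{-s}-1+s\le s^2$ and $|e^{-s}-1|\le2|s|$. Equations (2) and (3) give

$$0\le\mathbb E_t\,dx_j-(\Delta_j-r_t)\,dA\le4\eta\,dA,\qquad |dx_j|\le4\eta x_j,\qquad \mathbb E_t(dx_j)^2\le16\eta x_j\,dA .$$

Let $M_j$ be the martingale part of $x_j$, and let $S_t=\sum_{s<t}r_s\,dA_s\ge0$. Then

$$|x_{j,t}+S_t-\Delta_jA_t|\le\max_ix_{i,1}+4\eta A_t+|M_{j,t}|. \tag{12}$$

The following form of Freedman's (1975) inequality is used. A martingale starting at zero, with increments bounded by $m$ and total conditional variance at most $V$, stays within $\sqrt{2Vs}+ms$ of zero with probability at least $1-2e^{-s}$.

Let $\tau$ be the first time some $x_{j,t}$ exceeds $2y_{j,t}$. For each power of two $\alpha\in[1,2T]$, retain the increments of $M_j$ from rounds $t<\tau$ with $A_t\le\alpha$. One may take $m=16\eta y_j(\alpha)$ and $V=32\eta\alpha y_j(\alpha)$. At $s=3L$, the retained martingale is bounded by

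$$\sqrt{192\varepsilon\alpha y_j(\alpha)}+48\varepsilon y_j(\alpha)\le y_j(\alpha)/32+3072\varepsilon\alpha .$$

This holds for all $j$ and $\alpha$ with probability at least $1-T^{-2}$.

For $t\le\tau$, choose $\alpha\in[A_t,2A_t]$. Then $|M_{j,t}|\le y_{j,t}/16+6144\varepsilon A_t$. By the choice of $C_1$, the right side of (12) is at most $y_{j,t}/8$.

Since $S_t\ge0$, it follows that $x_{j,t}\le9y_{j,t}/8$, so $\tau>T+1$. Applying the same bound to the best arm gives $S_t\le\Lambda_t/8$. These two estimates prove (11). ∎

Wherever (11) holds,

$$x_\star\le\Lambda_t/4,\qquad y_j/2\le x_j+\Lambda_t\le2y_j. \tag{13}$$

In particular $\Delta_j\le2(x_j+\Lambda_t)/A_t$, and (3) gives

$$r_t\le\frac{2\,dA_t}{\eta A_t}\sum_{j\ne\star}\frac{x_j+\Lambda_t}{x_j},\qquad \sum_{t\le T}\frac{dA_t}{A_t}\le2L. \tag{14}$$

For $j\ne\star$, the identity $1/x_j=\prod_{i\ne j}x_i$ yields

$$\frac{x_j+\Lambda_t}{x_j}\le\Pi_t,\qquad\text{and}\qquad \frac{x_j+\Lambda_t}{x_j}\le C\varepsilon^{-(K-2)}\ \text{ if }A_t\le2/\varepsilon. \tag{15}$$

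The second bound uses $\Lambda_t,x_\star\le C$, and $x_i\le C/\varepsilon$ for the other $K-2$ factors.

If $A_t>2/\varepsilon$, one also has

$$r_t\le\frac2{A_t}\sum_jp_j(x_j+\Lambda_t)\le\frac{2K\,dA_t}{\eta A_t}+C\varepsilon.$$

The rule that never leaves the warm-up therefore satisfies

$$R_T\le C\big(L^2\varepsilon^{-(K-1)}+\varepsilon T\big). \tag{16}$$

### B.2 Noise separates the positions

Let $A^\circ$ be the least $A\ge1/\varepsilon$ with $\prod_jy_j(A)\ge2^K\Pi_0$. By (13), conditions (W1) and (W2) hold whenever (11) holds and $A_t\ge A^\circ$.

Let $\mathcal G$ be the event that (11) holds and $A_t<2A^\circ$ for every $t\le t_w\wedge(T+1)$. This event is determined by the end of the warm-up.

**Lemma B.2 (Timely separation).** $\mathbb P(\mathcal G)\ge1-2T^{-2}$.

*Proof.* The argument is a discrete local-time estimate. Let $\tau$ be the minimum of $t_w$, $T+1$ and the first failure of (11). Up to and including $\tau$, all positions are at most $CT$. Since the logits sum to zero, $\|\theta_t\|_\infty\le CL$.

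Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=1/(|s|+\eta)$. For $|s|\le CL$, we have $|\chi'|\le CL$ and $0\le\chi\le CL^2$. Let $\nu_i\in\{1,\dots,K\}$ be distinct ranks that increase with the means, with ties broken arbitrarily. Put

$$F=\sum_{i<j}\chi(\theta_i-\theta_j)+C_2L\sum_i\nu_i\theta_i,\qquad \Gamma=\sum_{i<j}p_ip_j|\mu_i-\mu_j|.$$

By (2), $|\mathbb E_t\,d\theta_i|\le\eta\Gamma$ and

$$\mathbb E_t\sum_i\nu_i\,d\theta_i=\eta\sum_{i<j}p_ip_j(\nu_i-\nu_j)(\mu_i-\mu_j)\ge\eta\Gamma.$$

For large $C_2$, the first-order part of $\mathbb E_t\,dF$ is therefore nonnegative. Every Taylor remainder is nonnegative by convexity. Also $|F|\le CL^2$ up to $\tau$.

Suppose $t<\tau$ and $A^\circ\le A_t<2A^\circ$. Then (W3) fails. Some pair has $x_i\le x_j<x_i+L^{-6}\Lambda_t$ and $x_i\le L^2\Lambda_t$. Put $s=\theta_i-\theta_j\ge0$.

Pulling $j$ has probability $1/(Zx_j)$ and changes $s$ by $-v(1+p_i-p_j)$. This change has magnitude in $[\eta,4\eta]$. The remainder for this pair is thus at least $\eta^2/\{2(s+5\eta)\}$.

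Since $x_js\le(x_j-x_i)(1+s)$, $\eta\le L^{-11}$ and $\Lambda_t\le C\varepsilon A^\circ$,

$$x_j(s+5\eta)\le CL^{-5}\Lambda_t\le CL^{-4}\eta A^\circ.$$

Consequently

$$\mathbb E_t\,dF\ge cL^4\,dA_t/A^\circ. \tag{17}$$

Let $m=\lceil3L\rceil$. For $0\le k\le m$, let $t_k$ be the first time $A_t\ge(1+k/m)A^\circ$. Clock increments are at most $\eta$, so the clock advances by at least $A^\circ/(2m)$ between $t_k$ and $t_{k+1}$.

On $\{t_k<\tau\}$, sum (17) from $t_k$ to $t_{k+1}\wedge\tau$. The conditional probability of $t_{k+1}\le\tau$ is at most $CL^2m/L^4\le1/e$. Hence $\mathbb P(t_m\le\tau)\le e^{-m}\le T^{-2}$. Lemma B.1 completes the proof. ∎

On $\mathcal G$ there are two cases. If $A^\circ=1/\varepsilon$, then $A_t\le2/\varepsilon$ and $\Pi_t\le C\varepsilon^{-(K-1)}$ throughout the warm-up. Otherwise $\prod_jy_j(A^\circ)=2^K\Pi_0$, and $\Pi_t\le8^K\Pi_0$ throughout. In both cases (14) and (15) give

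$$\sum_{t<t_w,\ t\le T}r_t\le CL^2\big(\varepsilon^{-(K-1)}+\Pi_0/\varepsilon\big). \tag{18}$$

For Appendices B.3 and B.4, assume $\mathcal G$ and $t_w\le T$. Put $w_j=x_{j,t_w}+\Lambda$ and $\Pi=\prod_jw_j$. By (13), (W1) and (W2), the best arm starts active and

$$\Delta_j\le C\varepsilon w_j/\Lambda,\qquad \Pi_0\le\Pi\le C\big(\Pi_0+\varepsilon^{-(K-1)}\big). \tag{19}$$

In particular $\log\Pi\le CL$. Call an arm *near* if $x_{j,t_w}\le L^2\Lambda$, and *far* otherwise. Near arms have $w_j\le2L^2\Lambda$ and $\Delta_j\le CL^2\varepsilon$.

### B.3 Rotations preserve the queue

The hypotheses give $B\ge L^2$, $q\le L^{-18}$, $\kappa_0\ge L^{10}$ and $\kappa_0q=L^{-8}$. A *rest state* is the state at $t_w$ or the state after a completed rotation.

**Lemma B.3 (Queue invariants).** *Until the first miss, the following hold.*

1. *At a rest state, the leader is near. Every other arm satisfies*
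$$x_j\ge L^{-6}\Lambda/4,\qquad p_j\le\frac{\Lambda}{w_j\varepsilon\sqrt T}. \tag{20}$$
2. *During a slide and just before its swap, $\ell$ and $f$ remain the two most probable arms. Moreover $p_f\le2q$ and $\Lambda/(2^K\Pi)\le x_\ell\le x_f\le2\Lambda$.*
3. *The sum $\Sigma$ of $\sigma$ over all successful slide pushes is at most $6L\Lambda$. At most $49L^7$ rotations begin.*
4. *At a swap, $x_f\le L^{-17}\Lambda$ and the push size lies in $[\kappa_0,a]$. A successful swap makes $f$ the leader and moves each arm other than $\ell$ by at most $L^{-15}\Lambda$. It places $\ell$ in $[\Lambda/2,2\Lambda]$, at distance at least $L^{-6}\Lambda$ from every other arm.*

*Proof.* First observe that

$$x_j\ge L^{-9}w_j \tag{21}$$

holds for any near arm with $x_j\ge L^{-6}\Lambda/4$, and for any far arm with $x_j\ge w_j/2$. If the leader is near and all other arms satisfy (21), then (3) gives

$$p_j\le\frac{x_\ell}{x_j}\le\frac{L^{9K}w_\ell}{\Pi w_j}\le\frac{\Lambda}{w_j\varepsilon\sqrt T}. \tag{22}$$

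At $t_w$ the leader has position at most one, so it is near. Condition (W3) and (22) prove item 1 there. Now proceed by induction, assuming the lemma for all earlier rotations.

*Step 1. Slides are approximate translations.* The rotation starts with $p_f\le1/a<q$, by (20). Before each slide push, every non-leader has $\sigma/x_j=|v|p_j\le L^{-8}$. By (6), it advances by between $(1-L^{-8})\sigma$ and $\sigma$.

The map $x\mapsto xe^{-\sigma/x}$ is increasing, so the non-leaders keep their order. Their probabilities grow by a factor of at most $e^{KL^{-8}}\le2$ per push. Thus $\ell$ remains the leader, and $q\le p_f\le2q$ when the slide ends.

*Step 2. Positions stay bounded.* Non-leaders only advance, the leader has position at most one, and former leaders land at or below $2\Lambda$. Hence $x_j\le2w_j$ for all arms, and $x_j\le2\Lambda$ for active arms. Equation (3) gives $x_\ell\ge\Lambda/(2^K\Pi)$.

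A rotation occurs only while some active non-leader is unserved, so $x_f\le2\Lambda$. This proves item 2.

*Step 3. The total displacement is small.* In any epoch, take an active arm that is unserved at the latest slide push of that epoch. It has not led during the epoch, since it would then have been served. Its position started at or below $2\Lambda$ and remains positive. By Step 1, the epoch contributes at most $3\Lambda$ to $\Sigma$.

A completed epoch $k$ lasts at least $2^k$ rounds, so at most $2L$ epochs begin. Thus $\Sigma\le6L\Lambda$.

Each earlier rotation advanced its front arm from at least $L^{-6}\Lambda/4$ to at most $L^{-17}\Lambda$. It therefore contributed at least $L^{-6}\Lambda/8$ to $\Sigma$. There are at most $48L^7$ earlier rotations, which proves item 3.

*Step 4. Separation persists.* Consider two non-leaders, at least one of them near. They were at least $L^{-6}\Lambda$ apart at $t_w$, or when one of them most recently gave up the lead. Since then, their distance has changed by at most

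$$L^{-8}\Sigma+49L^7\cdot L^{-15}\Lambda\le L^{-6}\Lambda/2 .$$

A far arm has never led and has advanced by at most $7L\Lambda$. It therefore has $x_j\ge w_j/2>2\Lambda$, which shows that $f$ is near. Every arm other than $\ell$ and $f$ consequently has $x_j\ge L^{-6}\Lambda/2$ and satisfies (21).

*Step 5. The swap is accurate.* When the slide ends, (3) and (21) give

$$q\le\frac{x_\ell}{x_f}=\frac1{x_f^2\prod_{j\ne\ell,f}x_j}\le\frac{L^{9(K-2)}w_\ell w_f}{x_f^2\Pi}\le\frac{4L^{9K-14}\Lambda^2}{x_f^2\Pi}.$$

Since $q\Pi\ge L^{9K+22}$, it follows that $x_f\le L^{-17}\Lambda$.

Put $s=\log(\bar x/x_\ell)$. Step 2 and the last bound give $1\le s\le CL$. Since $q\le1-p_\ell\le2Kq$, the push size lies in

$$[\,a/(2KL^2),\ Ca/L\,]\subset[\kappa_0,a].$$

Each non-leader advances by at most $\sigma=|v|p_fx_f\le sx_f\le L^{-15}\Lambda$. The old leader lands at $\bar xe^{-sY/B}\in[\bar x-C\Lambda/L,\ \bar x]$. The choice of $\bar x$ gives the required landing distance.

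All arms other than $f$ now have position at least $L^{-6}\Lambda/4$, so $f$ leads. This proves item 4. Far arms have still advanced by at most $7L\Lambda$, so (22) proves item 1 at the new rest state. ∎

### B.4 The probability and cost of a miss

Let $\mathcal B$ be the event that $\mathcal G$ holds and a miss occurs by round $T$. Each push misses with conditional probability $1-p_\ell\le Kp_f$.

A successful slide push lowers $\log x_f$ by at least $\kappa_0p_f/2$. By item 2 of Lemma B.3, the total decrease in one slide is at most $CL$. Each rotation has at most one further push, either a swap or a missed slide push, and $p_f\le2q$ there.

On every path in $\mathcal G$, the conditional miss probabilities therefore sum to at most

$$49L^7K\,(CL/\kappa_0+2q)\le L^{20}/a.$$

The event $\mathcal G$ is determined before any push, so taking expectations gives $\mathbb P(\mathcal B)\le L^{20}/a$.

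A miss raises the leader's advantage over each arm $j$ by at least $|v|(p_\ell-p_j)\ge\kappa_0/4\ge L$. The frozen policy has $1-p_\ell\le K/T$, and its leader is near. Hence

$$\sum_{t\text{ after a miss}}r_t\le CL^2\varepsilon T+K. \tag{23}$$

Every successful slide push has $\sigma\ge1/Z\ge x_\ell/K\ge c\Lambda/\Pi$. By item 3 and (19), the total number of pushes is at most

$$CL\big(\Pi_0+\varepsilon^{-(K-1)}\big). \tag{24}$$

Finally, (19) and (20) show that every service round satisfies

$$\sum_{j\ne\ell}\Delta_jp_j\le C/\sqrt T. \tag{25}$$

### B.5 Proof of Theorem 3

The warm-up step is at most $u$ for large $T$. Every executed push has $0\le\eta_t\le a/B\le u$, and $|b_t|\le B$ throughout. Thus the rule obeys (1).

*Pulls of served arms.* By Hoeffding's inequality, with probability at least $1-T^{-2}$, the average of the first $n$ rewards of every arm is within $\sqrt{2L/n}$ of its mean for all $n\le T$. On this event and $\mathcal G$, the best arm is never deactivated. An arm served in epoch $k$ then has $\Delta_j\le8\sqrt{L/2^k}$.

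Let $n_j$ count the pulls of arm $j$ during its own services. If its last service is in epoch $k$, then $n_j\le2^{k+1}$, so $\Delta_jn_j\le8\sqrt{2Ln_j}$. By Cauchy–Schwarz, these pulls cost at most $12\sqrt{KTL}$ in total.

*All other pulls.* Let $\zeta_t=0$ if round $t$ pulls the arm being served, and let $\zeta_t=\Delta_{I_t}$ otherwise. Since $\zeta_t\in[0,1]$, the process $\exp\sum_t(\zeta_t-2\mathbb E_t\zeta_t)$ is a supermartingale. With probability at least $1-T^{-2}$,

$$\sum_{t\le T}\zeta_t\le2\sum_{t\le T}\mathbb E_t\zeta_t+2L .$$

On $\mathcal G$, the conditional sum is bounded by (18) in the warm-up, (24) during pushes, (25) during services and (23) after a miss. Item 4 of Lemma B.3 excludes the other cause of freezing. Adding these bounds and applying Lemma B.2 proves (7). ∎

## C Matching the bounds

**Proof of Theorem 1.** For the upper bound, put $a=\min\{uB,\ T^{(K-2)/(2K-2)}\}$.

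If $a<L^{20}$, then $B\le CL^{20}$. Equation (16) with $\varepsilon=T^{-1/K}$ gives

$$R_T\le CL^2T^{1-1/K}\le CL^{22}(T/B)^{1-1/K}.$$

Otherwise take $\varepsilon=(a/T)^{1/K}$. The bound $a\le T^{(K-2)/(2K-2)}$ is equivalent to $a\le\varepsilon\sqrt T$, and it implies $\varepsilon\le T^{-1/(2K-2)}\le L^{-10}$. Theorem 3 applies, and

$$\varepsilon^{-(K-1)}=\varepsilon T/a=(T/a)^{1-1/K}\le\sqrt T+C(T/B)^{1-1/K}.$$

Take expectations in (7), charging regret at most $T$ on the exceptional event. This gives the upper bound.

For the lower bound, every bandit rule has a Bernoulli instance with a unique best arm and $R_T\ge\frac1{32}\min\{T,\sqrt{KT}\}$. This is the classical bound of Auer et al. (2002), in the form of Lemma A.2 of Anonymous (2026). It suffices when $B>\sqrt T$.

When $B\le\sqrt T$, every rule in (1) satisfies the hypothesis of Proposition 2 with $a=\max\{1,2uB\}\le T$. Take $\delta=(a/T)^{1/K}\le c_1/L$. Equation (4) gives $R_T\ge cL^{-3K}(T/B)^{1-1/K}$. The larger of the two lower bounds is at least half their sum. ∎

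Corollary 4 follows by taking logarithms.

**Proof of Theorem 5.** The lower bound is (5) with $a=\max\{1,2uB\}$.

The upper bound is trivial if $B<L^{30}$. Otherwise take $\varepsilon=L^{-10}$ and $a=L^{-10}B$. For large $T$, these satisfy $L^{20}\le a\le\min\{uB,\varepsilon\sqrt T\}$ and $\varepsilon^{-(K-1)}\le\sqrt T$. By Theorem 3, $\widehat R_T\le CL^{9K+22}\sqrt T$ except with probability at most $L^{30}/B+4T^{-2}\le2L^{30}/B$. ∎
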